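\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SK}{S_{\rightarrow}}
\newcommand{\SKK}{S_{\leftrightarrow}}
\newcommand{\bs}{\backslash}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf The Joint Range of Unique Informations and Secret Key Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
For a finite source shared by two parties and an eavesdropper, consider the three pairwise mutual informations, the conditional mutual information of the two parties, their two minimum-synergy unique informations, and the two one-way and the two-way secret key rates. We determine the closure of the joint range of these nine quantities over all finite alphabets. It is a polyhedral cone, cut out by the inequalities already known. The main tool is a converse for unlimited interaction. It gives an explicit source with $q^2$ symbols for each of the two parties, in which both unique informations are at least $\log q-1$ and the two-way rate is $O((\log q)^{2/3})$. We also show that if Alice has $d$ symbols and the other alphabets are unrestricted, then the largest unique information about her variable that is compatible with a two-way rate of exactly zero is $\frac12\log d-O(\log\log d)$.
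\end{abstract}

\section{Introduction}
Let Alice, Bob and Eve hold finite random variables $S$, $Y$ and $Z$. There are two well-developed ways to measure what Alice and Bob have in common and Eve lacks. An \emph{information decomposition}~\cite{WB,HSP,BROJA} writes
\[
I(S;Y)=UI(S;Y\bs Z)+SI(S;Y,Z),\qquad I(S;Y|Z)=UI(S;Y\bs Z)+CI(S;Y,Z),
\]
with nonnegative unique, shared and complementary parts. \emph{Secret key agreement}~\cite{Maurer,AC} counts the bits per sample that Alice and Bob can hide from Eve after a public discussion. The rate is $\SK$ if only Alice speaks, and $\SKK$ if both do.

Banerjee, Olbrich, Jost and Rauh~\cite{BOJR} set out to relate the two. For the minimum-synergy unique information of~\cite{BROJA}, they proved $\SK\le UI$. They introduced two further measures based on deficiencies, and asked when two-way key agreement is possible at the rate $UI$. In~\cite{RBOJ} they conjectured that $UI\le\SKK$ always holds. Key rates have also been proposed as definitions of unique information~\cite{JEC}. The following source shows how far apart the two notions can be.

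\begin{example}\label{ex}
Let $q\ge4$ be a prime power, and fix $\theta\in\F_q\setminus\{0,1\}$. Alice's $S=(s,\sigma)$ and Bob's $Y=(y,\tau)$ are uniform on the solutions of $\sigma+\tau=sy$ in $\F_q$. Eve receives a uniformly chosen curve
\begin{equation}\label{eq:curve}
y=\alpha s+\beta,\qquad \sigma=\theta\alpha s^2+\gamma s+\epsilon\qquad(\alpha\neq0)
\end{equation}
among those that pass through $(S,Y)$. Bob's candidates for $S$ form a line, and Eve's form a parabola. These meet in at most two points, so $UI(S;Y\bs Z)\ge\log q-1$. The same holds with $S$ and $Y$ exchanged. Since $I(S;Y)=\log q$, almost all of the mutual information is unique, in both directions. Yet we will prove that $\SKK=O((\log q)^{2/3})$.
\end{example}

Which values can the decompositions and the key rates take together? Our contributions are the following.
\begin{itemize}
\item We determine the closure, over all finite alphabets, of the joint range of the decompositions with targets $S$ and $Y$ and of the three key rates (Theorem~\ref{thm:cone}, the main result). The inequality of~\cite{BOJR} and the elementary bounds describe it completely. In particular, no continuous function of the two decompositions improves on the elementary bounds for $\SKK$.
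\item We prove a converse for protocols with any number of rounds on sources such as Example~\ref{ex} (Theorem~\ref{thm:converse}). It remains valid in the presence of an independent side source, which is what allows these sources to be combined with others.
\item We find the largest unique information at two-way rate exactly zero, up to $O(\log\log d)$, when Alice has $d$ symbols and the other alphabets are unrestricted. It is half of $\log d$ (Theorem~\ref{thm:zero}).
\end{itemize}

Renner and Wolf~\cite{RW} separated the key rate from the intrinsic information by way of the reduced intrinsic information. That route is not available here, because $UI$ lies below both quantities, and also below the bound $\min_J\{I(S;Y|J)+I(SY;J|Z)\}$ of Gohari and Anantharam~\cite{GA}; see~\cite[Theorem~7]{RBOJ}. Pauwels, Gisin and Renner~\cite{PGR} recently found a source with zero key rate and positive intrinsic information. In their example Eve guesses either party's bit with probability $23/36$, against $20/36$ for the other party, and both unique informations vanish. Theorem~\ref{thm:zero} uses the same certificate for a zero rate, taken from~\cite{GA,GGK}. A related separation, for one-shot fuzzy extractors and families of distributions, is due to Fuller, Reyzin and Smith~\cite{FRS}.

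G\"urp{\i}nar and Romashchenko~\cite{GR} used the expander mixing lemma to show that a key from a single incident point and line requires much communication. Our converse builds on that idea. To treat arbitrarily many samples, we borrow the device of fixing a set of coordinates to restore density from lifting theorems in communication complexity~\cite{GLMWZ,GPW,CFKMP}.

All proofs are in the Appendix.

\section{Unique informations, deficiencies and key rates}
A \emph{source} is a distribution $P$ of a triple $(S,Y,Z)$ on finite alphabets. Logarithms are binary, and constants in $O(\cdot)$ are absolute.

Let $\Delta_P$ be the set of distributions with the same $(S,Y)$- and $(S,Z)$-marginals as $P$. The \emph{minimum-synergy unique information}~\cite{BROJA} is
\[
UI(S;Y\bs Z)=\min_{Q\in\Delta_P}I_Q(S;Y|Z).
\]
It vanishes exactly when Eve can pass $Z$ through a channel to get a $Y'$ with $P_{SY'}=P_{SY}$. The \emph{weighted output and input deficiencies} of~\cite{BOJR} are
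\[
\delta_o(S;Y\bs Z)=\min_{P_{Y'|Z}}D(P_{SY}\|P_{SY'}),\qquad
\delta_i(S;Y\bs Z)=\sum_yP(y)\min_{Q\in\operatorname{conv}\{P_{S|z}\}_z}D(P_{S|y}\|Q).
\]
They induce unique informations $UI_o$ and $UI_i$, the second being that of~\cite{HSP}. These satisfy
\begin{equation}\label{eq:order}
\delta_i\le\delta_o\le UI_o\le UI,\qquad \delta_i\le UI_i\le UI.
\end{equation}
The first inequality follows from the chain rule, since each $P_{S|Y'=y}$ is a mixture of the $P_{S|z}$. The others are~\cite[Corollary~27]{BOJR}.

In the source model the parties observe $N$ independent samples, and Alice and Bob talk over an authenticated public channel. Write $\bar S$ and $\bar Y$ for their samples together with their private randomness. Each message is a function of the sender's data and of the earlier messages, so the set of pairs $(\bar s,\bar y)$ giving any fixed transcript $C$ is a product set. Alice's key $K$ is a function of $(\bar S,C)$. By secrecy and Fano's inequality, an achievable rate $R$ requires
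\begin{equation}\label{eq:fano}
H(K|C,Z^N)-H(K|C,\bar Y)\ge NR-o(N).
\end{equation}
The one-way rate is~\cite[Theorem~1]{AC}
\begin{equation}\label{eq:AC}
\SK(S;Y|Z)=\max_{UV-S-YZ}\ I(U;Y|V)-I(U;Z|V).
\end{equation}

\section{The joint range}
\subsection{The known inequalities are complete}
\begin{definition}
The \emph{profile} of a source is the vector $(a,b,b',c,u,u',r,r',k)$ given by
\begin{gather*}
a=I(S;Y),\quad b=I(S;Z),\quad b'=I(Y;Z),\quad c=I(S;Y|Z),\\
u=UI(S;Y\bs Z),\quad u'=UI(Y;S\bs Z),\quad r=\SK(S;Y|Z),\quad r'=\SK(Y;S|Z),\quad k=\SKK(S;Y|Z).
\end{gather*}
Let $\Gamma$ be the cone of vectors in $[0,\infty)^9$ that satisfy
\begin{equation}\label{eq:cone}
a-b\le r\le\min\{u,k\},\qquad a-b'\le r'\le\min\{u',k\},\qquad \max\{u,u',k\}\le\min\{a,c\}.
\end{equation}
\end{definition}
The first six coordinates determine the decompositions of $I(S;YZ)$ and $I(Y;SZ)$. For instance, the former has shared part $a-u$, complementary part $c-u$, and unique parts $u$ and $u+b-a$.

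Every profile lies in $\Gamma$. The inequalities $r\le u$ and $r'\le u'$ are~\cite[Theorem~37]{BOJR}. The rest are the elementary bounds of~\cite{Maurer,AC,BROJA}.

\begin{theorem}\label{thm:cone}
The closure of the set of profiles of sources is $\Gamma$. Moreover, every point of $\Gamma$ is the limit of the profiles of a sequence of sources along which $UI-\delta_i\to0$, for both targets $S$ and $Y$.
\end{theorem}

By~\eqref{eq:order}, the same sequences approach every point of $\Gamma$ when $UI$ is replaced by $UI_i$, $UI_o$, $\delta_i$ or $\delta_o$.

\begin{corollary}\label{cor:nobound}
Let $F$ be a continuous function of the first eight coordinates of the profile.
\begin{enumerate}
\item If $F\le\SKK$ for all sources, then $F\le\max\{r,r'\}$ for all sources. If in addition $F$ does not depend on $r$ and $r'$, then $F\le\max\{0,a-b,a-b'\}$ for all sources.
\item If $F\ge\SKK$ for all sources, then $F\ge\min\{a,c\}$ for all sources.
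\end{enumerate}
\end{corollary}

Thus the conjecture $UI\le\SKK$ cannot be repaired by a positive constant factor, or by taking the smaller of the two unique informations.

\subsection{Planar and spatial sources}
Let $q\ge4$ be a prime power and $\ell=\log q$. For $s,y\in\F_q^j$ and $\sigma,\tau\in\F_q$, call $S=(s,\sigma)$ and $Y=(y,\tau)$ \emph{neighbors}, and write $S\sim Y$, if $\sigma+\tau=\langle s,y\rangle$. In the following two definitions, $X=(S,Y)$ is a uniformly random pair of neighbors.

\begin{definition}\label{def:planar}
A \emph{planar source} has $j=1$ and one of the following observations for Eve.
\begin{enumerate}
\item For a fixed $\theta\in\F_q$, the tuple $Z=(\alpha,\beta,\gamma,\epsilon)$ is uniform among those for which $X$ satisfies~\eqref{eq:curve}.
\item $Z=(Y^*,S^*)$, where $Y^*$ is a uniform neighbor of $S$ other than $Y$, and $S^*$ is an independent uniform neighbor of $Y$ other than $S$.
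\end{enumerate}
\end{definition}

\begin{definition}\label{def:spatial}
A \emph{spatial source} has $j=2$. Fix $\theta,\theta'\in\{0,1\}$, let $\alpha,\beta\in\F_q^2$ be uniform and independent of each other and of $X$, and put
\[
A=\bigl(\alpha,\ \sigma-\theta s_1^2-\langle\alpha,s\rangle\bigr),\qquad
B=\bigl(\beta,\ \tau-\theta' y_2^2-\langle\beta,y\rangle\bigr).
\]
Eve observes a fixed subset of $\{A,B\}$.
\end{definition}

Call $e=(u,u',r,r',k)\in\{0,1\}^5$ a \emph{pattern} if $r\le\min\{u,k\}$ and $r'\le\min\{u',k\}$. There are four patterns with $k=0$ and nine with $k=1$. Put $v_e=(1,1-r,1-r',1,u,u',r,r',k)$.

\begin{proposition}\label{prop:gen}
For every pattern $e$ there is a source with profile $\ell v_e+O(\ell^{2/3})$ whose two input deficiencies are $\ell u+O(1)$ and $\ell u'+O(1)$. It is planar if $k=0$ and spatial if $k=1$.
\end{proposition}

\section{A converse for unlimited interaction}
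The difficult part of Proposition~\ref{prop:gen} is that planar sources have a small two-way rate.

\begin{theorem}\label{thm:converse}
Let $(S_i,Y_i,Z_i)$, $1\le i\le n$, be independent planar sources over $\F_q$, possibly of different kinds. Let $(S',Y')$ be any pair of finite random variables independent of them. Suppose that Alice holds $\bar S=(S^n,S')$ and Bob holds $\bar Y=(Y^n,Y')$. For every protocol with transcript $C$, and every function $K$ of $(\bar S,C)$,
\[
H(K|C,Z^n)-H(K|C,\bar Y)\le I(S';Y')+O(n\ell^{2/3}).
\]
In particular, every planar source has $\SKK=O(\ell^{2/3})$.
\end{theorem}

Private randomness is included in $S'$ and $Y'$. The proof compares two effects of conditioning on a transcript or a key. Conditioning can inform Eve, and it can decorrelate Alice and Bob. One functional controls both.

Let $P$ be the law of $m$ independent planar sources, and let $Q$ be any other law of the $m$ pairs of neighbors $X^m$. For $g\subseteq[m]$, write $X_g=(X_i)_{i\in g}$, and define
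\[
\imath_X(g)=\log\frac{Q(X_g)}{P(X_g)},\qquad
\Psi(Q)=\E_Q\max_{g\subseteq[m]}\{\imath_X(g)-\ell|g|\}.
\]
Let $Q_Z$ be the law of $Z^m$ obtained by sending $X^m\sim Q$ through Eve's channels.

\begin{lemma}\label{lem:eve}
$\Psi(Q)-m\le D(Q_Z\|P_Z)\le\Psi(Q)+4m$.
\end{lemma}

\begin{lemma}\label{lem:mix}
$I_Q(S^m;Y^m)\ge m\ell-\Psi(Q)-O(m\ell^{2/3})$.
\end{lemma}

Lemma~\ref{lem:eve} is close in spirit to the planting proof of the spread lemma~\cite{MNSZ}. Lemma~\ref{lem:mix} is an entropic mixing lemma whose error per sample does not grow with $m$. To prove it, we split the allowance $\ell$ of each coordinate between Alice and Bob, using an approximate form of Frank's separation theorem~\cite{Frank}.

\begin{lemma}\label{lem:sep}
Let $f_1,f_2$ be real functions on the subsets of $[m]$, and let $\Delta,\kappa\ge0$. Assume that for all $g,h$ and $i=1,2$,
\[
f_i(g)+f_i(h)\le f_i(g\cup h)+f_i(g\cap h)+\Delta,\qquad f_1(g)\le f_1(h)+\kappa|g\setminus h|+\Delta.
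\]
Then for every integer $M\ge1$ there is a $t\in[-\kappa,\kappa]^m$ such that, with $t(g)=\sum_{i\in g}t_i$,
\[
\max_g\{f_1(g)-t(g)\}+\max_g\{f_2(g)+t(g)\}\le\max_g\{f_1(g)+f_2(g)\}+(M+1)\Delta+\frac{\kappa m}{\sqrt M}.
\]
\end{lemma}

\section{Unique information at zero key rate}
Theorem~\ref{thm:converse} gives a negligible rate. If Bob's and Eve's alphabets may be much larger than Alice's, the rate can be made exactly zero.

\begin{theorem}\label{thm:zero}
If $S$ takes at most $d$ values and $\SK(S;Y|Z)=0$, then $UI(S;Y\bs Z)\le\frac12\log d$. Conversely, for all large $d$ there is a source in which $S$ takes at most $d$ values, $\SKK(S;Y|Z)=0$, and
\[
UI(S;Y\bs Z)\ge\delta_o(S;Y\bs Z)\ge\tfrac12\log d-O(\log\log d).
\]
In this source the alphabets of $Y$ and $Z$ have size exponential in $d$.
\end{theorem}

\begin{remark}
The all-or-nothing theorem of Maurer and Wolf~\cite{MW}, as restated in~\cite[Theorem~39]{BOJR}, says that if $\SKK>0$ and both unique informations are positive, then an active adversary does not lower the key rate. The hypothesis $\SKK>0$ does not follow from the other two.
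\end{remark}

\begin{corollary}\label{cor:both}
There are sources with $\SKK=0$ for which $UI(S;Y\bs Z)$ and $UI(Y;S\bs Z)$ are both arbitrarily large.
\end{corollary}

\section{Conclusion}
Over unrestricted finite alphabets, and up to closure, the bound $\SK\le UI$ is the only relation between the minimum-synergy decompositions with targets $S$ and $Y$ and the three key rates beyond the elementary ones. A criterion for $\SKK=UI$ that is stable under small changes of the profile can therefore exist only where the known bounds already meet.

We have not determined the range for fixed alphabets, or the range when the entropies of $S$ and $Y$ are added to the profile. We also do not know whether the key rate of Example~\ref{ex} stays bounded as $q$ grows.

\section*{APPENDIX}
\subsection{Proofs for the converse}
We repeatedly use the following consequence of Jensen's inequality. If $\xi_1,\dots,\xi_N$ take values in $[-\infty,\infty)$ and $\E2^{\xi_j}\le1$ for each $j$, then
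\begin{equation}\label{eq:max}
\E\max_j\xi_j\le\log N.
\end{equation}

\emph{Lists.} Call the set of pairs $x$ compatible with a value $z$ of Eve's variable the \emph{list} of $z$. Every planar source has the following properties.
\begin{itemize}
\item[(L1)] All lists have the same size $L\in\{q-1,q\}$, and $P(z|x)$ has a constant value, at most $(q-1)^{-2}$, whenever it is positive. Hence $X$ is uniform on the list given $Z$.
\item[(L2)] Two distinct pairs in a list differ both in $S$ and in $Y$, and they lie together in no other list.
\end{itemize}
For the first kind, the list is parametrized by $s$. Given $X$, the parameters $\alpha\ne0$ and $\gamma$ are free, and they determine $\beta$ and $\epsilon$. Two pairs with different $s$ determine $\alpha,\beta$, and then $\gamma,\epsilon$.

For the second kind, note that two distinct values of $S$ have one common neighbor if their first coordinates differ, and none otherwise. The same is true of $Y$. Hence $S^*\not\sim Y^*$. The list consists of the $q-1$ neighbors $S$ of $Y^*$ with $s\ne s^*$, each paired with the common neighbor of $S$ and $S^*$. Here $Y$ determines $S$, as the common neighbor of $Y$ and $Y^*$. Two pairs in the list determine $Y^*$ and $S^*$ as common neighbors. Finally, each pair lies in $(q-1)^2$ lists.

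\begin{proof}[Proof of Lemma~\ref{lem:eve}]
For $g\subseteq[m]$ put
\[
w_g(z_g)=\frac{Q(z_g)}{P(z_g)}=\sum_{x_g}P(x_g|z_g)\frac{Q(x_g)}{P(x_g)},
\]
and let $w=w_{[m]}$. Then $D(Q_Z\|P_Z)=\E_Q\log w$.

By (L1), $w_g(Z_g)\ge2^{\imath_X(g)-\ell|g|}$ almost surely. Also $\E_Q[w_g/w]\le\E_Pw_g=1$. Applying~\eqref{eq:max} to the $2^m$ variables $\imath_X(g)-\ell|g|-\log w$ gives the lower bound.

For a single coordinate, (L1) and (L2) give
\[
\sum_zP(z|x)P(x'|z)\le8\bigl(q^{-1}1[x=x']+q^{-3}\bigr).
\]
Multiply these bounds over the coordinates and use $P(x_g)=q^{-3|g|}$. This gives
\[
\E[w\,|\,X^m]\le8^m\sum_g2^{\imath_X(g)-\ell|g|}\le16^m\max_g2^{\imath_X(g)-\ell|g|}.
\]
Jensen's inequality gives the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
By the minimax theorem, the minimum over $t$ of the left side equals the maximum, over the laws of two random sets $G$ and $H$, of
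\begin{equation}\label{eq:dual}
\E f_1(G)+\E f_2(H)-\kappa\sum_i|p_i-p_i'|,\qquad p_i=\Pr[i\in G],\quad p_i'=\Pr[i\in H].
\end{equation}
Take independent copies $G_1,\dots,G_M$ and $H_1,\dots,H_M$. Let $n_i$ and $n_i'$ count the copies of $G$ and of $H$ that contain $i$. Put $G_j^*=\{i:n_i\ge j\}$ and $H_j^*=\{i:n_i'\ge j\}$.

Bubble sort turns $(G_j)$ into $(G_j^*)$ in at most $M^2/2$ steps, each of which replaces two sets by their union and intersection. The same holds for $(H_j)$. Since $\sum_j|G_j^*\setminus H_j^*|\le\sum_i|n_i-n_i'|$, the hypotheses give
\begin{align*}
\sum_j\bigl(f_1(G_j)+f_2(H_j)\bigr)&\le\sum_j\bigl(f_1(G_j^*)+f_2(H_j^*)\bigr)+M^2\Delta\\
&\le M\max_g\{f_1(g)+f_2(g)\}+\kappa\sum_i|n_i-n_i'|+(M^2+M)\Delta.
\end{align*}
Now $\E|n_i-n_i'|\le M|p_i-p_i'|+\sqrt M$. Taking expectations and dividing by $M$ bounds~\eqref{eq:dual} as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
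Assume $m\ge1$. Define $\imath_S(g)$ and $\imath_Y(g)$ in the same way as $\imath_X(g)$, and put
\[
\jmath=\imath_S+\imath_Y-\imath_X,\qquad \Phi=\E_Q\max_f\jmath(f).
\]
Since $\E_Q\jmath([m])=m\ell-I_Q(S^m;Y^m)$, it suffices to show that $\Phi\le\Psi(Q)+O(m\ell^{2/3})$.

\emph{Step 1: the spectral bound.} For one coordinate, consider the Markov chain that goes from $S$ to a random neighbor and back. Its matrix is $q^{-1}\mathsf I+q^{-2}(\mathsf J-\mathsf B)$. Here $\mathsf J$ is the all-ones matrix, and $\mathsf B$ is the positive semidefinite matrix that indicates equal first coordinates. So conditional expectation given $Y$ has norm at most $q^{-1/2}$ on mean-zero functions of $S$.

Now expand functions $\phi(S_f)$ and $\chi(Y_f)$ in the orthogonal (Hoeffding) decomposition of the product space. The component of $\phi$ indexed by $g$ has norm at most that of $\E_P[\phi|S_g]$, and likewise for $\chi$. With norms in $L^2(P)$, we obtain
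\begin{equation}\label{eq:spec}
\E_P[\phi\chi]\le\sum_{g\subseteq f}q^{-|g|/2}\,\bigl\|\E_P[\phi|S_g]\bigr\|\,\bigl\|\E_P[\chi|Y_g]\bigr\|.
\end{equation}

\emph{Step 2: splitting the allowance.} Let $\Delta\ge0$ be the maximum, over all $g,h\subseteq[m]$, of the three random variables
\[
\imath_S(g)+\imath_S(h)-\imath_S(g\cup h)-\imath_S(g\cap h),\quad
\imath_Y(g)+\imath_Y(h)-\imath_Y(g\cup h)-\imath_Y(g\cap h),\quad
\imath_S(g)-\imath_S(g\cup h).
\]
Each of them, say $\xi$, satisfies $\E_Q2^\xi\le1$. Indeed, both $Q(s_g)Q(s_h)/Q(s_{g\cap h})$ and $Q(s_g)P(s_{h\setminus g})$ are probability distributions in $s_{g\cup h}$. So $\E_Q\Delta\le4m$ by~\eqref{eq:max}. Moreover,
\[
\imath_S(g)\le\imath_S(g\cup h)+\Delta\le\imath_S(h)+2\ell|g\setminus h|+\Delta.
\]

A \emph{label} is an integer triple $(t,\eta_1,\eta_2)$ with $t\in\mathbb Z^m$, $|t_i|\le2\ell+1$ and $0\le\eta_1,\eta_2\le(4\ell+2)m$. There are $2^{O(m\log\ell)}$ labels. A label \emph{fits} an outcome $x^m$ if
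\begin{equation}\label{eq:fit}
\imath_S(g)\le t(g)+\eta_1\quad\text{and}\quad\imath_Y(g)\le\ell|g|-t(g)+\eta_2\qquad\text{for all }g.
\end{equation}
Apply Lemma~\ref{lem:sep} to each outcome, with $f_1=\imath_S$, $f_2(g)=\imath_Y(g)-\ell|g|$, $\kappa=2\ell$ and $M=\lceil\ell^{2/3}\rceil$. Round $t$ to the nearest integer vector, and round the two maxima up. This costs at most $m+2$, and it assigns a fitting label to every outcome. For this random label,
\begin{equation}\label{eq:eta}
\E_Q[\eta_1+\eta_2]\le\E_Q\max_g\{\imath_S(g)+\imath_Y(g)-\ell|g|\}+O(m\ell^{2/3})\le\Phi+\Psi(Q)+O(m\ell^{2/3}).
\end{equation}

\emph{Step 3: mixing for one label.} Fix a label and a set $f$. Let $\phi(s_f)=Q(s_f)/P(s_f)$ if the first inequality of~\eqref{eq:fit} holds for all $g\subseteq f$, and let $\phi(s_f)=0$ otherwise. Define $\chi(y_f)$ likewise from the second inequality.

For $g\subseteq f$, the function $\E_P[\phi|S_g]$ is at most $2^{\imath_S(g)}$, and it vanishes unless $\imath_S(g)\le t(g)+\eta_1$. Its mean is at most $1$, so its squared norm is at most $2^{t(g)+\eta_1}$. In the same way, the squared norm of $\E_P[\chi|Y_g]$ is at most $q^{|g|}2^{-t(g)+\eta_2}$. By~\eqref{eq:spec},
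\[
\E_Q\bigl[2^{\jmath(f)}\,1[\text{the label fits}]\bigr]\le\E_P[\phi\chi]\le2^{m+(\eta_1+\eta_2)/2}.
\]
For each set $f$ and each label, take the variable that equals $\jmath(f)-m-(\eta_1+\eta_2)/2$ when the label fits, and $-\infty$ otherwise. Applying~\eqref{eq:max} to this family, and then~\eqref{eq:eta}, gives
\[
\Phi\le\tfrac12\E_Q[\eta_1+\eta_2]+O(m\log\ell)\le\tfrac12\bigl(\Phi+\Psi(Q)\bigr)+O(m\ell^{2/3}).
\]
Since $\Phi$ is finite, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Put $W=(C,K)$. For $V\in\{C,W\}$ define
\[
\imath_V(g)=\log\frac{P(X_g|V)}{P(X_g)},\qquad\Psi_V=\E\max_g\{\imath_V(g)-\ell|g|\}.
\]
Since $V-X^n-Z^n$ is a Markov chain, Lemma~\ref{lem:eve} applies to the conditional laws of $X^n$ given $V$. It yields
\begin{equation}\label{eq:leak}
\Psi_W-\Psi_C\le I(W;Z^n)-I(C;Z^n)+5n=I(K;Z^n|C)+5n.
\end{equation}
Let $G$ be the first maximizer of $\imath_C(g)-\ell|g|$ in a fixed order. It is a function of $(X^n,C)$. Put $\Omega=(G,X_G)$. Let $p_V$ be $P(G=g|V,X_g)$, evaluated at $g=G$. Then
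\[
\E[1/p_V]=\sum_g\E\frac{1[G=g]}{P(G=g|V,X_g)}\le2^n,\qquad\text{so}\qquad\E\log(1/p_V)\le n.
\]

\emph{Step 1: the correlation left after the key.} Let $Q$ be the conditional law of $X_{G^c}$ given $(W,\Omega)$. For $h\subseteq G^c$,
\[
\log\frac{Q(X_h)}{P(X_h)}\le\imath_W(G\cup h)-\imath_W(G)+\log\frac1{p_W}.
\]
Subtract $\ell|h|$, maximize over $h$, and take expectations. By the choice of $G$,
\[
\E\Psi(Q)\le\Psi_W-\Psi_C-\E[\imath_W(G)-\imath_C(G)]+n.
\]
By Bayes' rule, $\imath_W(g)-\imath_C(g)=\log[P(K|C,X_g)/P(K|C)]$. At $g=G$ we have $P(K|C,X_g)\ge p_C\,P(K|C,\Omega)$. Hence $\E[\imath_W(G)-\imath_C(G)]\ge I(K;\Omega|C)-n$. Together with~\eqref{eq:leak}, this gives
\[
\E\Psi(Q)\le H(K|C,\Omega)-H(K|C,Z^n)+7n.
\]
Lemma~\ref{lem:mix}, applied for each value of $(W,\Omega)$, now shows that
\begin{equation}\label{eq:after}
I(S^n;Y^n|W,\Omega)\ge\ell\,\E|G^c|-H(K|C,\Omega)+H(K|C,Z^n)-O(n\ell^{2/3}).
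\end{equation}

\emph{Step 2: the correlation before the key.} For a fixed $g$, let $R_g$ be the law under which $X_g$, $S_{g^c}$, $Y_{g^c}$, $S'$ and $Y'$ are independent, each with its true law, and the same protocol is run. Transcripts correspond to product sets, so $\bar S$ and $\bar Y$ are independent given $(C,X_g)$ under $R_g$.

Mutual information is at most the divergence from any product law. Since $(C,\Omega)$ is a function of $(\bar S,\bar Y)$,
\[
I(\bar S;\bar Y|C,\Omega)\le\E\log\frac{P(\bar S,\bar Y|C,\Omega)}{R_G(\bar S,\bar Y|C,X_G)}
=\E\log\frac{P(\bar S,\bar Y)}{R_G(\bar S,\bar Y)}+\E\log\frac{R_G(C,X_G)}{P(C,\Omega)}.
\]
The first term on the right is $\ell\,\E|G^c|+I(S';Y')$. The ratio in the second term has expectation at most $\sum_g1=2^n$. Therefore
\begin{equation}\label{eq:before}
I(\bar S;\bar Y|C,\Omega)\le\ell\,\E|G^c|+I(S';Y')+n.
\end{equation}

\emph{Step 3: comparison.} As $K$ is a function of $(\bar S,C)$,
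\[
I(\bar S;\bar Y|C,\Omega)=I(K;\bar Y|C,\Omega)+I(\bar S;\bar Y|W,\Omega)\ge H(K|C,\Omega)-H(K|C,\bar Y)+I(S^n;Y^n|W,\Omega).
\]
Insert~\eqref{eq:after} and~\eqref{eq:before}. The terms $H(K|C,\Omega)$ and $\ell\,\E|G^c|$ cancel, and the asserted inequality remains. The bound on $\SKK$ follows from~\eqref{eq:fano}, taking $S'$ and $Y'$ to be the independent private random variables.
\end{proof}

\subsection{Proofs for the joint range}
\begin{proof}[Proof of Proposition~\ref{prop:gen}]
All the sources have $a=\ell$. We use two observations.
\begin{itemize}
\item If $Z$ determines a variable that is a uniform neighbor of $S$ given $S$, then $UI(S;Y\bs Z)=0$.
\item If $\Pr[S\sim Y_0|Z=z]\le\eta$ for every fixed $Y_0$ and every $z$, then $\delta_i(S;Y\bs Z)\ge\log(1/\eta)$. This holds because $P_{S|Y=Y_0}$ is supported on the neighbors of $Y_0$.
\end{itemize}

\emph{Planar sources.} By (L1) and (L2), $b=b'=2\ell-\log L$ and $c=\log L$. By Theorem~\ref{thm:converse}, $r,r'\le k=O(\ell^{2/3})$. For the second kind, $Y^*$ and $S^*$ show that $u=u'=0$.

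For the first kind, the points of the list satisfy
\[
\sigma=\theta\alpha s^2+\gamma s+\epsilon,\qquad\tau=(1-\theta)\alpha s^2+(\beta-\gamma)s-\epsilon,\qquad s=(y-\beta)/\alpha.
\]
If $\theta\ne0$, Eve's $q$ candidates for $S$ lie on a parabola. At most two of them are neighbors of any $Y_0$, so $\delta_i(S;Y\bs Z)\ge\ell-1$. If $\theta=0$, they form a line through $S$ with uniform slope $\gamma$. This line is the neighborhood of a uniform neighbor of $S$, so $u=0$.

In the same way, $\delta_i(Y;S\bs Z)\ge\ell-1$ if $\theta\ne1$. If $\theta=1$, the slope $(\beta-\gamma)/\alpha$ is uniform given $X$, and $u'=0$. This realizes the four patterns with $k=0$.

\emph{Spatial sources.} We show that $k$ and $c$ are $\ell+O(1)$. We also show that, up to $O(1)$, the vector $(b,r,u,\delta_i)$ equals
\[
\ell(0,1,1,1)\ \text{ if $A$ is not observed},\qquad\ell(1,0,1,1)\ \text{ if it is and }\theta=1,\qquad\ell(1,0,0,0)\ \text{ if it is and }\theta=0.
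\]
The construction is symmetric under exchanging Alice with Bob and index $1$ with index $2$. So the primed quantities depend on $B$ in the same way, and all nine patterns with $k=1$ occur.

\emph{(i) Mutual informations.} We have $I(S;A)=\ell$. Given $S$ and $\beta$, the last entry of $B$ is $\langle s-\beta,y\rangle-\theta'y_2^2-\sigma$. It is uniform unless $\beta_1=s_1$. Hence $I(S;B|A)\le I(S;B)\le\ell/q\le1$, which gives $b$. If $A$ is not observed, it also gives $u\ge r\ge a-b\ge\ell-1$. Since $A$ is generated from $S$, and $B$ from $Y$, with independent randomness, $c\le I(SA;YB)=\ell$.

\emph{(ii) Two-way rate.} Alice announces $s_1$ and Bob announces $y_2$. Both can then compute
\[
K=\sigma-s_2y_2=s_1y_1-\tau.
\]
The variables $s_1,s_2,y_1,y_2,K$ are independent and uniform. Given $\alpha,\beta,s_1,y_2$, the last entries of $A$ and $B$ are $K+(y_2-\alpha_2)s_2$ and $-K+(s_1-\beta_1)y_1$, up to known constants. They are jointly independent of $K$ when both coefficients are nonzero. By~\eqref{eq:AC} applied after the announcements,
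\[
c\ge k\ge H(K|Z,s_1,y_2)\ge(1-2/q)\ell\ge\ell-2.
\]

\emph{(iii) One-way rate when $A$ is observed.} Each of $Y$ and $A$ consists of a uniform seed in $\F_q^2$, independent of $S$, and a hash $h(S)\in\F_q$. Two distinct values of $S$ collide with probability at most $1/q$. For an arbitrary law $Q$ of $S$, we claim that
\[
\bigl|H(h(S)\,|\,\text{seed})-\E_Q\min\{\ell,-\log Q(S)\}\bigr|\le1.
\]
For the lower bound, Jensen's inequality shows that the entropy is at least $-\E_Q\log(Q(S)+1/q)$. For the upper bound, describe $S$ itself when $Q(S)\ge1/q$, and otherwise give a flag and the hash.

Hence $|H(Y)-H(A)|\le2$ for every $Q$. For $UV-S-YA$ it follows that
\[
I(U;Y|V)-I(U;A|V)=[H(Y|V)-H(A|V)]-[H(Y|UV)-H(A|UV)]\le4.
\]
So $r\le4$ by~\eqref{eq:AC}. If $\theta=0$, then $A$ determines a uniform neighbor of $S$, and $u=0$.

\emph{(iv) Deficiency.} Let $\theta=1$ and condition on both $A$ and $B$. Then $\sigma=s_1^2+\langle\alpha,s\rangle+\text{const}$, and $(s,y)$ is uniform on the solutions of
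\[
s_1^2+\langle\alpha,s\rangle+\theta'y_2^2+\langle\beta,y\rangle+\text{const}=\langle s,y\rangle.
\]
Each $s$ with $s_1\ne\beta_1$ has exactly $q$ solutions $y$, so there are at least $q^2(q-1)$ solutions in all. Each $s\ne\beta$ has at most $2q$ solutions, and $s=\beta$ has at most $q^2$. The condition $S\sim Y_0$ is a monic quadratic equation in $s_1$, so it holds for at most $2q$ values of $s$. Therefore $\Pr[S\sim Y_0|A,B]\le5/(q-1)$.

By averaging, the same bound holds if $A$ or $B$ or both are withheld. Thus $\delta_i\ge\ell-O(1)$ in the first two cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
The cone $\Gamma$ is closed and contains every profile. It remains to approximate a given $v=(a,b,b',c,u,u',r,r',k)\in\Gamma$.

\emph{Step 1: generators.} Let $R$ and $R'$ be independent and uniform on $\F_q$. The four \emph{elementary} sources
\[
(R,R,R),\qquad(R,R',R+R'),\qquad(R,0,R),\qquad(0,R,R)
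\]
have profiles $\ell w_1,\dots,\ell w_4$. The first four coordinates of $w_1,\dots,w_4$ are $(1,1,1,0)$, $(0,0,0,1)$, $(0,1,0,0)$ and $(0,0,1,0)$, and all other coordinates vanish.

Put $t=\min\{a,c\}$. For $0\le x<t$, let $e(x)$ record which of $u,u',r,r',k$ exceed $x$. By~\eqref{eq:cone} this is a pattern, and
\[
v=\int_0^tv_{e(x)}\,dx+(a-t)w_1+(c-t)w_2+(b-a+r)w_3+(b'-a+r')w_4.
\]
All coefficients are nonnegative. So $v=\sum_jx_jv_j$ with $x_j\ge0$, where $v_j$ runs over the thirteen $v_e$ and the four $w_i$. The coefficients of the spatial patterns sum to $k$.

\emph{Step 2: direct sums.} For large $q$, draw an index $T$ with $\Pr[T=j]=x_j/\ell$, and assign the remaining probability to a constant source. Give $T$ to all three parties, together with a sample of the corresponding source over $\F_q$. As $q\to\infty$, we have $H(T)\to0$.

The three pairwise mutual informations of this source are $H(T)$ plus the averages over the components, and $I(S;Y|Z)$ is the average. Each $UI$ is the average, since every distribution in $\Delta_P$ splits according to $T$. Each one-way rate is the average by~\eqref{eq:AC}, since $T$ can be added to $V$ without changing the objective.

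Each $\delta_i$ is at least the average. Indeed, restricting a mixture of Eve's posteriors to one component and renormalizing gives a mixture of her posteriors in that component, and this can only decrease the divergence from a law supported there.

By Proposition~\ref{prop:gen}, the first eight coordinates of the profile converge to those of $v$, and $UI-\delta_i\to0$ for both targets.

\emph{Step 3: the two-way rate.} Running the protocol in (ii) above on the spatial samples gives $\SKK\ge k(\ell-2)/\ell$.

For the upper bound we do not assume that $\SKK$ is additive. Take any protocol on $N$ samples. Condition on $T^N$ and on the values of the samples of type $(R,R,R)$. All three parties know these. Suppose that there are $n$ planar and $n'$ spatial samples.

Collect all nonplanar samples of Alice and Bob, with their private randomness, into $S'$ and $Y'$. This pair is independent of the planar samples, and $I(S';Y')=n'\ell$. Discarding Eve's nonplanar observations can only increase her uncertainty about $K$. By Theorem~\ref{thm:converse}, the left side of~\eqref{eq:fano} is therefore at most
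\[
\ell\,\E n'+O(\ell^{2/3})\,\E n\le N\bigl(k+O(t\ell^{-1/3})\bigr).
\]
Hence $\SKK\to k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nobound}]
Start from the profile of any source. It stays in $\Gamma$ if $k$ is replaced by $\max\{r,r'\}$ or by $\min\{a,c\}$. It also stays in $\Gamma$ if $r$, $r'$ and $k$ are replaced by $\max\{0,a-b\}$, $\max\{0,a-b'\}$ and the larger of these two numbers. Apply Theorem~\ref{thm:cone} and the continuity of $F$.
\end{proof}

\subsection{Proofs for zero key rate}
We use the following result~\cite[Proposition~1]{GGK}, which also follows from~\cite{GA}. Suppose that the channel $P_{Z|SY}$ is \emph{less noisy} than $P_{J|SY}$, meaning that $I(U;Z)\ge I(U;J)$ for every law of $(U,S,Y)$. Then $\SKK(S;Y|Z)\le\SKK(S;Y|J)$. In particular, $\SKK(S;Y|Z)=0$ if $S-J-Y$ is a Markov chain.

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
If $\SK=0$, then $UI\le I(S;Y)\le I(S;Z)$. Since also $UI\le H(S|Z)$, we get $2UI\le H(S)\le\log d$.

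For the construction we may assume that $d$ is a large power of $4$. Put
\[
m=\log d,\qquad p=d^{-1/2},\qquad\varepsilon=1/m,\qquad\rho=8p/\varepsilon.
\]
We identify subsets of $\F_d$ with their indicator vectors.

\emph{Step 1: the source.} Let $S$ be uniform on $\F_d$. Consider the binary channel that outputs $1$ with probability $\rho$ on input $0$, and with probability $1-\varepsilon$ on input $1$. Apply it independently to each coordinate of $\{S\}$ to get a set $J$. Apply it again to $J$ to get $Y$. Then $S-J-Y$ is a Markov chain.

Given $S$, the coordinates $Y_x$ with $x\ne S$ are independent, with mean $\rho'=\rho(2-\varepsilon-\rho)\le2\rho$. Let $B=Y_S$. Let $N$ be $Y$ with coordinate $S$ replaced by a fresh bit of mean $\rho'$. Then $(N,B)$ is independent of $S$, and $(S,N,B)$ determines $Y$.

Let $\nu$ be the law of the preimage of a fixed set of size $pd$ under a uniform polynomial of degree at most $2m$ over $\F_d$. Under $\nu$ the coordinates have mean $p$ and are $(2m+1)$-wise independent. The support of $\nu$ has at most $d^{2m+1}$ elements. Given all the preceding variables, draw $\Lambda$ from $\nu$ conditioned to contain $S$. Eve observes $Z=(N,B,\Lambda)$.

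\emph{Step 2: the key rate is zero.} Fix a value of $(N,B)$. We show that the channel from $S$ to $\Lambda$ is less noisy than the conditional channel from $S$ to $J$. This suffices, because for every law of $(U,S,Y)$ it gives
\[
I(U;J)\le I(U;N,B)+I(U;J|N,B)\le I(U;N,B)+I(U;\Lambda|N,B)=I(U;Z).
\]

Given $(S,N,B)$, the coordinates of $J$ are independent. For $x\ne S$ the mean of $J_x$ is a number $\theta_x$ that depends only on $N_x$. The mean of $J_S$ is a number $\beta$ that depends only on $B$. By Bayes' rule, each of these numbers is one of
\[
\frac{\rho\varepsilon}{\rho\varepsilon+(1-\rho)^2},\qquad\frac{1-\varepsilon}{2-\varepsilon-\rho},\qquad\frac{(1-\varepsilon)^2}{(1-\varepsilon)^2+\rho\varepsilon}.
\]
All three lie in $[8p,1-8p]$.

Take independent pairs of bits $(\Lambda^\circ_x,J^\circ_x)$ with means $p$ and $\theta_x$, such that $\Pr[J^\circ_x=1|\Lambda^\circ_x=1]=\beta$. This is possible because $p\le\theta_x\le1-p$. Given $\Lambda_s^\circ=1$, the set $J^\circ$ has the law of $J$ given $S=s$. The squared correlation of each pair is
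\[
\frac{p(\beta-\theta_x)^2}{(1-p)\theta_x(1-\theta_x)}\le\frac14.
\]

Let $\phi$ be a function with $\E\phi(J^\circ)=0$, and write $\|\phi\|^2=\E\phi(J^\circ)^2$. Put $f=\E[\phi(J^\circ)|\Lambda^\circ]$. Let $\psi$ be the part of $f$ of degree at most $m$ in the orthonormal product basis of $L^2(\Lambda^\circ)$. The correlation bound gives
\[
\|f\|\le\tfrac12\|\phi\|,\qquad\|f+\psi\|\le\|\phi\|,\qquad\|f-\psi\|\le2^{-m-1}\|\phi\|=\tfrac12p^2\|\phi\|.
\]
By $(2m+1)$-wise independence, the first two moments of $\psi(\Lambda)$ given $S=s$ are those of $\psi(\Lambda^\circ)$ given $\Lambda_s^\circ=1$. Since $f-\psi$ is orthogonal to $\Lambda^\circ_s$,
\begin{equation}\label{eq:mean}
\E[\psi(\Lambda)|S=s]=\E[\phi(J)|S=s].
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\E[\psi^2-f^2|\Lambda_s^\circ=1]\le\|f-\psi\|\,\|f+\psi\|/p\le\tfrac12p\|\phi\|^2.
\]
On the other hand, set coordinate $s$ of any value of $\Lambda^\circ$ to $1$. The resulting conditional law of $J^\circ$ is pointwise at least $8p$ times the original one. A variance is a minimum of mean square deviations, so the conditional variance of $\phi$ is also at least $8p$ times the original one. Hence
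\[
\E[\phi(J^\circ)^2-f^2|\Lambda_s^\circ=1]\ge8p\,\E\operatorname{Var}(\phi(J^\circ)|\Lambda^\circ)=8p(\|\phi\|^2-\|f\|^2)\ge6p\|\phi\|^2.
\]
The last two displays give
\begin{equation}\label{eq:second}
\E[\psi(\Lambda)^2|S=s]\le\E[\phi(J)^2|S=s]\qquad\text{for all }s.
\end{equation}
Adding a constant to both functions preserves~\eqref{eq:mean} and~\eqref{eq:second}. So such a $\psi$ exists for every $\phi$.

Let $Q$ be a positive law of $S$, and let $\zeta$ be a vector with sum zero. In nats, minus the second derivative of $H(J)$ along $Q+t\zeta$ at $t=0$ is
\[
\sum_j\frac{\bigl(\sum_s\zeta(s)P(j|s)\bigr)^2}{\sum_sQ(s)P(j|s)}
=\sup_\phi\sum_s\bigl(2\zeta(s)\E[\phi|s]-Q(s)\E[\phi^2|s]\bigr).
\]
By~\eqref{eq:mean} and~\eqref{eq:second}, this is at most the corresponding expression for $\Lambda$. So $H(\Lambda)-H(J)$ is concave in the law of $S$. By Jensen's inequality, $I(U;\Lambda)\ge I(U;J)$ for every law of $(U,S)$; this is van Dijk's criterion~\cite{vD}, see also~\cite{MP}. Thus $\SKK=0$.

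\emph{Step 3: the deficiency is large.} Put $t=(2m+2)m+1$. Call a set $y$ \emph{typical} if $|y\cap\lambda|\le4\rho|\lambda|+t$ for every $\lambda$ in the support of $\nu$. We have
\[
\E2^{|N\cap\lambda|}=(1+\rho')^{|\lambda|}\le2^{4\rho|\lambda|},\qquad Y\subseteq N\cup\{S\}.
\]
By Markov's inequality and a union bound, $Y$ is typical with probability at least $1-1/d$. So the event $E=\{(s,y):s\in y,\ y\text{ typical}\}$ satisfies $P_{SY}(E)\ge1-2\varepsilon-1/d$.

Now let $Y'$ be generated from $Z$ by any channel. The pair $(N,B)$ is independent of $(S,\Lambda)$, and $\Pr[S=s,\Lambda=\lambda]=\nu(\lambda)1[s\in\lambda]/(pd)$. Therefore
\[
P_{SY'}(E)\le\sum_\lambda\nu(\lambda)\frac{4\rho|\lambda|+t}{pd}=4\rho+\frac t{pd}=O\Bigl(\frac{\log^2d}{\sqrt d}\Bigr).
\]
By data processing,
\[
D(P_{SY}\|P_{SY'})\ge P_{SY}(E)\log\frac1{P_{SY'}(E)}-1\ge\tfrac12\log d-O(\log\log d).
\]
This bounds $\delta_o$, and hence $UI$ by~\eqref{eq:order}.
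\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
Let a fair bit $T$, given to all three parties, select either the source just constructed or its mirror image with Alice and Bob exchanged. Each unique information is an average over $T$, so both are at least $\frac14\log d-O(\log\log d)$. The variable $(T,J)$ makes Alice and Bob conditionally independent. Conditioning on $T$ shows that Eve's channel is less noisy than the channel to $(T,J)$. Hence $\SKK=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{WB} P.~Williams and R.~Beer, ``Nonnegative decomposition of multivariate information,'' arXiv:1004.2515, 2010.
\bibitem{HSP} M.~Harder, C.~Salge, and D.~Polani, ``Bivariate measure of redundant information,'' \emph{Phys. Rev. E}, vol.~87, 012130, 2013.
\bibitem{BROJA} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay, ``Quantifying unique information,'' \emph{Entropy}, vol.~16, pp.~2161--2183, 2014.
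\bibitem{Maurer} U.~Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~733--742, 1993.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~1121--1132, 1993.
\bibitem{BOJR} P.~K. Banerjee, E.~Olbrich, J.~Jost, and J.~Rauh, ``Unique informations and deficiencies,'' in \emph{Proc. Allerton}, 2018; corrected version arXiv:1807.05103.
\bibitem{RBOJ} J.~Rauh, P.~K. Banerjee, E.~Olbrich, and J.~Jost, ``Unique information and secret key decompositions,'' arXiv:1901.08007, 2019.
\bibitem{JEC} R.~G. James, J.~Emenheiser, and J.~P. Crutchfield, ``Unique information and secret key agreement,'' arXiv:1811.01745, 2018.
\bibitem{RW} R.~Renner and S.~Wolf, ``New bounds in secret-key agreement: The gap between formation and secrecy extraction,'' in \emph{Proc. EUROCRYPT}, 2003, pp.~562--577.
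\bibitem{GA} A.~A. Gohari and V.~Anantharam, ``Information-theoretic key agreement of multiple terminals: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~3973--3996, 2010.
\bibitem{PGR} J.~Pauwels, N.~Gisin, and R.~Renner, ``Bipartite bound information exists,'' arXiv:2607.25838, 2026.
\bibitem{GGK} A.~Gohari, O.~G\"unl\"u, and G.~Kramer, ``Coding for positive rate in the source model key agreement problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, pp.~6303--6323, 2020.
\bibitem{FRS} B.~Fuller, L.~Reyzin, and A.~Smith, ``When are fuzzy extractors possible?'' in \emph{Proc. ASIACRYPT}, 2016.
\bibitem{GR} E.~G\"urp{\i}nar and A.~Romashchenko, ``Communication complexity of the secret key agreement in algorithmic information theory,'' in \emph{Proc. MFCS}, 2020; arXiv:2004.13411.
\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, 2016.
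\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. FOCS}, 2017.
\bibitem{CFKMP} A.~Chattopadhyay, Y.~Filmus, S.~Koroth, O.~Meir, and T.~Pitassi, ``Query-to-communication lifting using low-discrepancy gadgets,'' \emph{SIAM J. Comput.}, vol.~50, 2021.
\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment proof of the spread lemma,'' arXiv preprint, 2022.
\bibitem{Frank} A.~Frank, ``An algorithm for submodular functions on graphs,'' \emph{Ann. Discrete Math.}, vol.~16, pp.~97--120, 1982.
\bibitem{MW} U.~Maurer and S.~Wolf, ``Secret-key agreement over unauthenticated public channels. I. Definitions and a completeness result,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, pp.~822--831, 2003.
\bibitem{vD} M.~van Dijk, ``On a special class of broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, pp.~712--714, 1997.
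\bibitem{MP} A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1609.06877.
\end{thebibliography}
\end{document}
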